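# Loss of the Saddle-Point Property in Semi-discrete Optimal Transport Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport coverage control is a min-max problem in the agent positions and the dual variables of a Laguerre partition, and gradient-based controllers treat its solution as a saddle point. This paper asks whether it is one. For a smooth positive log-concave density on an interval, it always is. In two and three dimensions, consider a density proportional to $e^{-\beta U}$ on a convex body, where $U$ is any nonconstant $C^2$ function and $\beta$ is large, such as a narrow truncated Gaussian. Once the number of agents is large enough, the problem has no local saddle point. Indeed, among barycentric configurations that are stable with frozen dual variables, the least ratio between the largest and smallest cell masses is then $e^{\Theta(\beta)}$. Saddle points also fail to exist when an odd number $N\ge3$ of agents covers two equal, sufficiently narrow Gaussian modes. In both cases, the decentralized law of Napolitano and di Bernardo with ideal feedforward, started from a strictly stable barycentric configuration, ceases to be well defined in finite time for all gains. A derivative term in the dual update restores high-gain tracking near nondegenerate stationary points.

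## 1 Introduction

Coverage control deploys mobile agents so that their positions represent a prescribed density. In the classical formulation, each agent moves toward the centroid of its Voronoi cell [3]. Feedforward terms [13] and time-dependent changes of coordinates [11] adapt this rule to moving targets. Voronoi cells generally carry unequal masses. Equal workloads are obtained by giving each agent an additive weight, which yields a Laguerre partition [16].

In the optimal transport (OT) formulation of Inoue et al. [9], the weights are dual variables, and Wasserstein minimization becomes a min-max problem. They prove Lyapunov stability of a descent-ascent law when the objective has a positive definite Hessian in the positions, so that the equilibrium is a saddle point. They also give a sufficient test for this hypothesis on the line. Napolitano and di Bernardo [15] describe time-varying coverage as the tracking of a moving saddle point. Their decentralized gradient-based law holds the agents at their barycenters by feedforward, while the weights follow gradient ascent. This exchanges the order of minimization and maximization. However, a solution of a nonconvex min-max problem need not be a saddle point [10]. Analyses of the Wasserstein landscape [8, 14] eliminate the weights first, and so do not decide whether the exchange is valid.

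This paper asks when the saddle point exists, a question that appears not to have been studied. The main contributions are:

1. In dimensions two and three, large swarms covering a sufficiently concentrated smooth density have no saddle point. The unavoidable mass imbalance is determined up to the constant in the exponent (Theorems 1 and 2).
2. On the line, log-concavity guarantees a saddle point (Theorem 3), whereas bimodal targets can destroy it for as few as three agents (Sec. 5).
3. The resulting obstructions to the ideal gradient-based law of [15] hold for all gains (Theorem 4). A modified dual update overcomes them near nondegenerate stationary points (Theorem 5).

The main proof makes no assumption on the shape or arrangement of the cells. It sums the second variation over a family of vector fields, an idea due to Lawson and Simons [12], and localizes the result with an exponential weight in the manner of Agmon [1].

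The background is collected in Sec. 2 and the problem is stated in Sec. 3. The main results are proved in Sec. 4, followed by small-swarm examples in Sec. 5 and conclusions in Sec. 6.

## 2 Background

Vectors and matrices are bold. The Euclidean and operator norms are $\|\cdot\|$, the volume of a set $V$ is $|V|$, and $\mathbf n_1,\dots,\mathbf n_d$ is the canonical basis of $\mathbb R^d$. The Jacobian of a vector field $\boldsymbol\xi$ is $\nabla\boldsymbol\xi$. The domain $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior $\Omega^\circ$ and diameter $\Delta$. There are $N\ge2$ agents.

### 2.1 Semi-discrete Optimal Transport

Let $\rho$ be a smooth positive probability density on $\Omega$, and write $\mathbf r_i:=\mathbf x-\mathbf p_i$. The dual objective is
$$
F(\mathbf p,\boldsymbol\phi):=\int_\Omega f\rho\,d\mathbf x+\frac1N\sum_i\phi_i,\qquad f(\mathbf x):=\min_i\Big(\tfrac12\|\mathbf r_i\|^2-\phi_i\Big).
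$$
Its maximum over $\boldsymbol\phi$ is the transport cost $\mathcal W_2^2$, for the half-squared distance, between $\rho$ and the empirical measure of the agents. We normalize $\sum_i\phi_i=0$.

The Laguerre cell $\mathcal V_i$ is the convex subset of $\Omega$ on which index $i$ attains the minimum. It has mass $a_i$, barycenter $\mathbf b_i$ and diameter $D_i$. Set $\Gamma_{ij}:=\mathcal V_i\cap\mathcal V_j$ and $\ell_{ij}:=\|\mathbf p_i-\mathbf p_j\|$.

A state is *admissible* if the positions are distinct and all masses are positive. We then write $\mathbf r:=\mathbf r_i$ on $\mathcal V_i$, so that $\nabla f=\mathbf r$ almost everywhere. With $\mathbf e_p:=\mathbf p-\mathbf b$, $\mathbf e_a:=\mathbf a-\mathbf 1_N/N$ and $\mathbf A:=\operatorname{diag}(a_i\mathbf I_d)$,
$$
\nabla_{\mathbf p}F=\mathbf A\mathbf e_p,\qquad \nabla_{\boldsymbol\phi}F=-\mathbf e_a. \tag{1}
$$
An admissible state is *barycentric* if $\mathbf e_p=\mathbf 0$, and *stationary* if also $\mathbf e_a=\mathbf 0$.

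On admissible states $F$ is $C^2$, including across topological changes of the partition [4], [8, App. A]. Its second derivative in the direction $(\mathbf v,\boldsymbol\psi)$ is
$$
\sum_ia_i\|\mathbf v_i\|^2-\sum_{i<j}\int_{\Gamma_{ij}}\frac{(\mathbf r_i^\top\mathbf v_i-\mathbf r_j^\top\mathbf v_j+\psi_i-\psi_j)^2}{\ell_{ij}}\,\rho\,dS. \tag{2}
$$
We write
$$
\nabla^2F=\begin{bmatrix}\mathbf P&-\mathbf S^\top\\-\mathbf S&-\mathbf L\end{bmatrix},\qquad \mathbf H:=\mathbf P+\mathbf S^\top\mathbf L^{-1}\mathbf S. \tag{3}
$$
Here $\mathbf S=\partial\mathbf a/\partial\mathbf p$, and the Laplacian $\mathbf L=\partial\mathbf a/\partial\boldsymbol\phi$ is positive definite on $\mathbf 1_N^\perp$. At a stationary state, $\mathbf H$ is the Hessian of $\mathcal W_2^2$.

### 2.2 Coverage Control

The law of [9], termed OTCC, is $\dot{\mathbf p}=-K_x\mathbf e_p$, $\dot{\boldsymbol\phi}=-K_\phi\mathbf e_a$, with gains $K_x,K_\phi>0$. The gradient-based law of [15], termed TVOT-G, adds the total derivative of the barycenters:
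$$
\dot{\mathbf p}=-K_x\mathbf e_p+\dot{\mathbf b},\qquad \dot{\boldsymbol\phi}=-K_\phi\mathbf e_a. \tag{4}
$$
This law is implicit. It determines $\dot{\mathbf p}$ uniquely exactly when $\mathbf I-\mathbf S_{pb}$ is invertible, where $\mathbf S_{pb}:=\partial\mathbf b/\partial\mathbf p$. A solution is called *regular* if it is admissible and this matrix is invertible along it. Differentiating (1) at a barycentric state gives
$$
\mathbf P=\mathbf A(\mathbf I-\mathbf S_{pb}). \tag{5}
$$

## 3 Modeling and Problem Statement

**Assumption 1.** The target $\bar\rho(\mathbf x,t)$ is a positive probability density on $\Omega$, of class $C^1$ in $(\mathbf x,t)$ and $C^2$ in $\mathbf x$. At a fixed time it is denoted by $\rho$.

A barycentric state is *Lloyd-stable* if $\mathbf P\succeq0$, and *strictly Lloyd-stable* if $\mathbf P\succ0$. By (5), these are the usual second-order stability conditions for Lloyd's flow $\dot{\mathbf p}=-K_x\mathbf e_p$ with frozen weights. For example, a nondegenerate local minimizer of the Voronoi cost $F(\cdot,\mathbf 0)$ is strictly Lloyd-stable.

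The problem is to determine how well such states can balance the masses, that is, to estimate
$$
\Lambda_N(\rho):=\inf\Big\{\frac{\max_ia_i}{\min_ia_i}:\ (\mathbf p,\boldsymbol\phi)\text{ is Lloyd-stable}\Big\}.
$$

**Remark 1.** A local saddle point of $F$ is a state that is a local minimum in $\mathbf p$ and a local maximum in $\boldsymbol\phi$. *If one exists, then $\Lambda_N=1$.* Indeed, each of its cells has positive mass, since otherwise raising $\phi_i$ would increase $F$. If $\mathbf p_i=\mathbf p_j$, it follows that $\phi_i=\phi_j$. Moving these two agents by $\pm s\mathbf n_1$ then changes $F$ by at most $s^2/2-s\int_{\mathcal V_i}|\mathbf n_1^\top\mathbf r_i|\rho$, which is negative for small $s>0$. Hence the state is admissible, and therefore stationary with $\mathbf P\succeq0$.

## 4 Saddle Points and Mass Imbalance

### 4.1 Consequences of stability

Lloyd stability is tested at two scales. First, displace agent $i$ alone in (2), and sum over the $d$ coordinate directions. Every Lloyd-stable state thus satisfies
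$$
\sum_{j\ne i}\int_{\Gamma_{ij}}\frac{\|\mathbf r_i\|^2}{\ell_{ij}}\,\rho\,dS\le d\,a_i. \tag{6}
$$
Second, displace all agents along a field $\boldsymbol\xi\in C_c^2(\Omega^\circ;\mathbb R^d)$. Define
$$
m:=\frac{\operatorname{div}(\rho\boldsymbol\xi)}{\rho},\qquad \mathbf w:=m\boldsymbol\xi-(\nabla\boldsymbol\xi)\boldsymbol\xi,\qquad \mathbf Q_{\boldsymbol\xi}:=\nabla\boldsymbol\xi^\top\nabla\boldsymbol\xi+2m\nabla\boldsymbol\xi-\nabla\mathbf w .
$$

**Lemma 1 (Collective displacements).** *Fix $\rho$ and $\boldsymbol\xi$. Uniformly over Lloyd-stable states, as $D:=\max_iD_i\to0$,*
$$
\int_\Omega\mathbf r^\top\mathbf Q_{\boldsymbol\xi}\,\mathbf r\,\rho\,d\mathbf x\ge-o(D^2).
$$

**Proof.** For small $s$, the map $\mathbf X_s(\mathbf x)=\mathbf x+s\boldsymbol\xi(\mathbf x)$ is a diffeomorphism of $\Omega$. Put $\rho_s:=\rho(\mathbf X_s)\det\nabla\mathbf X_s$. At $s=0$ one has $\partial_s\rho_s=\rho m$ and
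$$
\partial_s^2\rho_s=\boldsymbol\xi^\top\nabla^2\rho\,\boldsymbol\xi+2(\boldsymbol\xi^\top\nabla\rho)\operatorname{div}\boldsymbol\xi+\rho\big[(\operatorname{div}\boldsymbol\xi)^2-\operatorname{tr}((\nabla\boldsymbol\xi)^2)\big]=\operatorname{div}(\rho\mathbf w).
$$
On $\mathcal V_i$ let $\delta\boldsymbol\xi:=\boldsymbol\xi(\mathbf x)-\boldsymbol\xi(\mathbf p_i)$, and define $\delta\mathbf w$ likewise.

Move agent $i$ to $\mathbf X_s(\mathbf p_i)$, keeping its weight. Choosing index $i$ in the minimum on $\mathbf X_s(\mathcal V_i)$ bounds the new value of $F$ from above by
$$
G(s):=\sum_i\int_{\mathcal V_i}\Big(\tfrac12\|\mathbf r_i+s\,\delta\boldsymbol\xi\|^2-\phi_i\Big)\rho_s\,d\mathbf x,
$$
with equality at $s=0$. Since $\mathbf P\succeq0$,
$$
0\le G''(0)=\int_\Omega\big(\|\delta\boldsymbol\xi\|^2+2m\,\mathbf r^\top\delta\boldsymbol\xi\big)\rho+\int_\Omega f\operatorname{div}(\rho\mathbf w).
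$$
As $f$ is Lipschitz, the last integral equals $-\int\mathbf r^\top\mathbf w\,\rho$. This is $-\int\mathbf r^\top\delta\mathbf w\,\rho$, because $\int_{\mathcal V_i}\mathbf r_i\rho=\mathbf 0$.

Finally, $\delta\boldsymbol\xi=(\nabla\boldsymbol\xi)\mathbf r+o(\|\mathbf r\|)$ and $\delta\mathbf w=(\nabla\mathbf w)\mathbf r+o(\|\mathbf r\|)$ uniformly. Since $\mathbf p_i\in\mathcal V_i$, we have $\|\mathbf r\|\le D$, and the claim follows. $\square$

The weights do not appear in Lemma 1, so it remains to control the second moments of the cells. The next lemma shows that (6) bounds their average anisotropy by a constant independent of the density and of the imbalance.

**Lemma 2 (Limiting second moments).** *Let $d\in\{2,3\}$ and fix $\rho$ and $\Lambda$. Consider Lloyd-stable states with $N\to\infty$ and $\max_ia_i\le\Lambda\min_ia_i$, and put $h:=(\min_ia_i)^{1/d}$. Then $\max_iD_i=O(h)$. Along a subsequence, $h^{-2}\rho^{2/d}\,\mathbf r\mathbf r^\top$ converges weakly-$*$ in $L^\infty(\Omega)$ to a matrix field $\mathbf T$. Its trace $\theta$ satisfies, almost everywhere,*
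$$
\mathbf T\succeq\kappa^{-1}\theta\,\mathbf I_d,\qquad \kappa^{-1}\le\theta\le\kappa\Lambda^{2/d}, \tag{7}
$$
*where $\kappa\ge1$ is an absolute constant.*

**Proof.** Constants in $O(\cdot)$ are independent of $N$. Note that $h\to0$ and $|\mathcal V_i|=O(h^d)$.

*Step 1: one cell.* Some $\mathbf y\in\mathcal V_i$ has $\|\mathbf y-\mathbf p_i\|\ge D_i/2$. On the subset $\mathbf y+\frac14(\mathcal V_i-\mathbf y)$ of $\mathcal V_i$ one has $\|\mathbf r_i\|\ge D_i/4$. Hence
$$
\int_{\mathcal V_i}\|\mathbf r_i\|^2\ge c_0D_i^2|\mathcal V_i|,\qquad c_0:=4^{-d-2}. \tag{8}
$$
We use the Sobolev inequality for functions of bounded variation [2, Sec. 3.4]: the $L^{d/(d-1)}$ norm is at most $C_S$ times the total variation in $\Omega^\circ$. One can take $C_S=1$ for functions with compact support in $\Omega^\circ$, and $C_S=C_S(\Omega)$ for functions vanishing on half of $\Omega$.

Apply it to the function equal to $\|\mathbf r_i\|^2$ on $\mathcal V_i$ and zero elsewhere. Set
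$$
q_i:=D_i|\mathcal V_i|^{-1/d},\qquad J_{ij}:=\int_{\Gamma_{ij}}\|\mathbf r_i\|^2dS .
$$
Hölder's inequality and (8) give
$$
c_0\,q_iD_i|\mathcal V_i|\le C_S\Big(\sum_{j\ne i}J_{ij}+2D_i|\mathcal V_i|\Big). \tag{9}
$$
For a cell of largest diameter, every neighbor has $\ell_{ij}\le2D_i$. Thus (6) gives $\sum_jJ_{ij}=O(D_i|\mathcal V_i|)$, and (9) gives $q_i=O(1)$. Hence $\max_iD_i=O(h)$, and a weak-$*$ limit $\mathbf T$ exists.

For large $N$, the density varies by at most a factor $2$ on each cell. Therefore
$$
\frac{h^d}{2\rho(\mathbf x)}\le|\mathcal V_i|\le\frac{2\Lambda h^d}{\rho(\mathbf x)},\qquad \mathbf x\in\mathcal V_i. \tag{10}
$$

*Step 2: elongated cells.* Fix $0\le\eta\in C_c^1(\Omega^\circ)$. Put $\eta_i:=\min_{\mathcal V_i}\eta$ and $Z:=\sum_i\eta_iD_i^2|\mathcal V_i|$, so that $\int\eta\|\mathbf r\|^2\le Z+O(h^3)$. By (6),
$$
\sum_i\sum_{j\ne i}\eta_i\frac{D_i^2}{\ell_{ij}}J_{ij}\le2dZ. \tag{11}
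$$
Next, apply the divergence theorem to $\eta\|\mathbf r_i\|^2\mathbf r_i$ on each cell. The outward normal of $\mathcal V_i$ on $\Gamma_{ij}$ is $(\mathbf r_i-\mathbf r_j)/\ell_{ij}$, and
$$
(\|\mathbf r_i\|^2\mathbf r_i-\|\mathbf r_j\|^2\mathbf r_j)^\top(\mathbf r_i-\mathbf r_j)=\tfrac12(\|\mathbf r_i\|^2+\|\mathbf r_j\|^2)\ell_{ij}^2+\tfrac12(\|\mathbf r_i\|^2-\|\mathbf r_j\|^2)^2 .
$$
Summing over the cells and dropping the last square yields
$$
\tfrac12\sum_i\sum_{j\ne i}\eta_i\ell_{ij}J_{ij}\le(d+2)\int\eta\|\mathbf r\|^2+O(h^3)\le(d+2)Z+O(h^3). \tag{12}
$$
Since $2D_i\le\ell_{ij}+D_i^2/\ell_{ij}$, (11) and (12) give
$$
\sum_i\sum_{j\ne i}\eta_iD_iJ_{ij}\le(2d+2)Z+O(h^3).
$$
Cells with $\eta_i>0$ lie in $\Omega^\circ$, so (9) holds for them with $C_S=1$. Multiplying it by $\eta_iD_i$ and summing,
$$
c_0\sum_iq_i\,\eta_iD_i^2|\mathcal V_i|\le(2d+4)Z+O(h^3).
$$
Thus the cells with $q_i>q_*:=(4d+8)/c_0$ contribute at most $Z/2+O(h^3)$ to $Z$. Consequently,
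$$
\int\eta\|\mathbf r\|^2\le2\sum_{q_i\le q_*}\eta_iD_i^2|\mathcal V_i|+O(h^3). \tag{13}
$$

*Step 3: the limit.* Let $\mathbf n$ be a unit vector. Hyperplane sections of $\mathcal V_i$ have measure at most $D_i^{d-1}$. The slab $|\mathbf n^\top\mathbf r_i|\le|\mathcal V_i|/(4D_i^{d-1})$ therefore contains at most half of the cell, and
$$
\int_{\mathcal V_i}(\mathbf n^\top\mathbf r_i)^2\ge\frac{D_i^2|\mathcal V_i|}{32\,q_i^{2d}}.
$$
With (13), this gives
$$
\int\eta\|\mathbf r\|^2\le64q_*^{2d}\int\eta\,(\mathbf n^\top\mathbf r)^2+O(h^3).
$$
Moreover,
$$
\frac{c_0}{2}h^2\!\int\eta\rho^{-2/d}-O(h^3)\le\int\eta\|\mathbf r\|^2\le4q_*^2\Lambda^{2/d}h^2\!\int\eta\rho^{-2/d}+O(h^3).
$$
The lower bound follows from (8), (10) and $D_i^d\ge|\mathcal V_i|$, and the upper bound from (13) and (10). Divide the last two displays by $h^2$ and pass to the limit. Since $\eta$ and $\mathbf n$ are arbitrary, (7) follows. $\square$

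### 4.2 Main results

The hypothesis below says that $\log\rho$ is nearly affine on one ball. Nothing beyond Assumption 1 is required elsewhere.

**Theorem 1 (Exponential imbalance).** *There are absolute constants $\varepsilon,c>0$ with the following property. Let $d\in\{2,3\}$ and let Assumption 1 hold. Suppose that, for some vector $\mathbf g\neq\mathbf 0$,*
$$
\|\nabla\log\rho-\mathbf g\|\le\varepsilon\|\mathbf g\|,\qquad \|\nabla^2\log\rho\|\le\varepsilon\|\mathbf g\|^2 \tag{14}
$$
*on an open ball of radius $R$ contained in $\Omega$. Then*
$$
\liminf_{N\to\infty}\Lambda_N(\rho)\ge c\,e^{\varepsilon\|\mathbf g\|R}.
$$

**Proof.** The statement is invariant under similarities, so let $\mathbf g=\mathbf n_1$ and center the ball $B_R$ at the origin. We may assume $R\ge2$, since otherwise the claim follows from $\Lambda_N\ge1$ by taking $c$ small.

Let $\Lambda>\liminf_N\Lambda_N$ be finite, and put $\gamma:=1-2/d\in\{0,\frac13\}$. Lemmas 1 and 2 provide a field $\mathbf T$ satisfying (7) and
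$$
\int_\Omega\rho^\gamma\operatorname{tr}(\mathbf Q_{\boldsymbol\xi}\mathbf T)\,d\mathbf x\ge0\qquad\text{for all }\boldsymbol\xi\in C_c^2(\Omega^\circ;\mathbb R^d). \tag{15}
$$
For $\chi\in C_c^2(B_R)$ and $k:=3/8$, we sum (15) over the $2(d-1)$ fields
$$
\boldsymbol\xi=\chi\rho^{-\gamma/2}(\cos\vartheta\,\mathbf n_1-\sin\vartheta\,\mathbf n_j),\qquad \vartheta=kx_j+\alpha,
$$
where $2\le j\le d$ and $\alpha\in\{0,\pi/2\}$.

Consider first the model case $\chi\equiv1$, $\nabla\log\rho\equiv\mathbf n_1$. With $\nu:=1-\gamma/2-k$, one finds $\rho^{\gamma/2}m=\nu\cos\vartheta$ and
$$
\rho^{\gamma/2}\nabla\boldsymbol\xi=-\tfrac\gamma2(\cos\vartheta\,\mathbf n_1-\sin\vartheta\,\mathbf n_j)\mathbf n_1^\top-k(\sin\vartheta\,\mathbf n_1+\cos\vartheta\,\mathbf n_j)\mathbf n_j^\top .
$$
Write $\boldsymbol\Pi_j:=\mathbf n_j\mathbf n_j^\top$. Summing over the two phases gives
$$
\begin{aligned}
\textstyle\sum_\alpha\nabla\boldsymbol\xi^\top\nabla\boldsymbol\xi&=\rho^{-\gamma}\big(\tfrac{\gamma^2}{2}\boldsymbol\Pi_1+2k^2\boldsymbol\Pi_j\big),\\
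\textstyle\sum_\alpha2m\nabla\boldsymbol\xi&=-\rho^{-\gamma}\,\nu\,(\gamma\boldsymbol\Pi_1+2k\boldsymbol\Pi_j),\\
\textstyle\sum_\alpha\mathbf w&=\rho^{-\gamma}(1-2k)\,\mathbf n_1 .
\end{aligned}
$$
The Jacobian of the last field is $-\gamma(1-2k)\rho^{-\gamma}\boldsymbol\Pi_1$. Hence $\rho^\gamma\sum_{j,\alpha}\mathbf Q_{\boldsymbol\xi}$ is the constant matrix
$$
\mathbf Q_0=\sum_{j=2}^d\big[\gamma(\gamma-k)\boldsymbol\Pi_1+k(4k+\gamma-2)\boldsymbol\Pi_j\big]\preceq-\tfrac1{16}\boldsymbol\Pi_2. \tag{16}
$$

In general, $\rho^\gamma\sum\mathbf Q_{\boldsymbol\xi}$ is a linear combination of $\chi^2$, $\chi\,\partial_l\chi$, $\partial_l\chi\,\partial_n\chi$ and $\chi\,\partial_l\partial_n\chi$. Its coefficients are fixed polynomials in $\nabla\log\rho$, $\nabla^2\log\rho$ and the sines and cosines of the phases. The coefficient of $\chi^2$ equals $\mathbf Q_0$ when $\nabla\log\rho=\mathbf n_1$ and $\nabla^2\log\rho=\mathbf 0$. For $\varepsilon\le1$, it follows from (7), (14) and (16) that
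$$
\rho^\gamma\sum_{j,\alpha}\operatorname{tr}(\mathbf Q_{\boldsymbol\xi}\mathbf T)\le\theta\Big[-\frac{\chi^2}{16\kappa}+C_1\big(\varepsilon\chi^2+|\chi|\|\nabla\chi\|+\|\nabla\chi\|^2+|\chi|\|\nabla^2\chi\|\big)\Big], \tag{17}
$$
with an absolute constant $C_1\ge1$.

Fix $\varepsilon:=1/(160\kappa C_1)$ and choose
$$
\chi=\zeta\exp\big(-\varepsilon\sqrt{1+\|\mathbf x\|^2}\big).
$$
Here $\zeta\in C_c^2(B_R)$ equals $1$ on $B_{R-1}$, and its $C^2$ norm is bounded by an absolute constant. On $B_{R-1}$ we have $\|\nabla\chi\|\le\varepsilon\chi$ and $\|\nabla^2\chi\|\le2\varepsilon\chi$, so the bracket in (17) is at most $-\chi^2/(32\kappa)$. On the remaining shell it is at most an absolute constant times $e^{-2\varepsilon R}$.

Integrating (17) and using (15) and (7), we obtain
$$
\frac1{32\kappa^2}\int_{B_1}\chi^2\le C_2R^{d-1}e^{-2\varepsilon R}\,\kappa\Lambda^{2/d},
$$
with $C_2$ absolute. The left side is a positive constant and $R^{d-1}e^{-\varepsilon R}$ is bounded. Hence $\Lambda\ge\Lambda^{2/d}\ge c\,e^{\varepsilon R}$. $\square$

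**Theorem 2 (Absence of saddle points).** *Let $d\in\{2,3\}$, let $U\in C^2(\Omega)$ be nonconstant, and let $\rho_\beta\propto e^{-\beta U}$. There are $c_1,c_2,\beta_0>0$, depending only on $\Omega$ and $U$, such that for every $\beta\ge\beta_0$ and all $N\ge N_0(\beta)$,*
$$
e^{c_1\beta}\le\Lambda_N(\rho_\beta)\le e^{c_2\beta}.
$$
*In particular, $F$ then has no local saddle point, and $\mathbf P$ has a negative eigenvalue at every stationary state.*

**Proof.** Choose $\mathbf x_0\in\Omega^\circ$ with $\nabla U(\mathbf x_0)\ne\mathbf 0$, and set $\mathbf g=-\beta\nabla U(\mathbf x_0)$. The first condition in (14) holds on a ball around $\mathbf x_0$ that does not depend on $\beta$. The second holds there for large $\beta$. Theorem 1 gives the lower bound, and the last assertion follows from Remark 1 and the definition of $\Lambda_N$.

For the upper bound we use a standard relocation argument, cf. [7]. A global minimizer of $F(\cdot,\mathbf 0)$ exists and is admissible and barycentric [6, Sec. 4], hence Lloyd-stable. Let $s:=\max_{\mathbf x\in\Omega}\min_i\|\mathbf r_i\|$ be attained at $\mathbf y$. Then $a_i\le(2s)^d\max\rho$ for all $i$.

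Deleting agent $i$ raises the cost by at most $\frac92s^2a_i$, because its cell lies within $3s$ of a neighboring agent. Reinserting it at $\mathbf y$ lowers $f$ by at least $s^2/4$ on $\Omega\cap B(\mathbf y,s/4)$. By convexity, this set has volume at least $(s/(4\Delta))^d|\Omega|$. Minimality forces $18a_i\ge(s/(4\Delta))^d|\Omega|\min\rho$. Therefore
$$
\Lambda_N(\rho)\le\frac{18(8\Delta)^d}{|\Omega|}\,\frac{\max\rho}{\min\rho},
$$
which gives the upper bound. $\square$

The upper bound is achieved with $\boldsymbol\phi=\mathbf 0$. In this regime, therefore, a stable choice of dual variables can improve on the optimal Voronoi partition only through the constant in the exponent. Moreover, the positive-definiteness hypothesis of [9, Thm. 1] holds at no equilibrium.

**Remark 2.** For $\gamma\ge0$, the signs needed in (16) can be arranged with some $k>0$ exactly when $\gamma<2/5$. This is why the proof stops at $d=3$. On the line, $Q_\xi=3(\xi')^2-(\log\rho)''\xi^2$, which is nonnegative for log-concave densities.

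The one-dimensional case is indeed different for every $N$. The next proof adapts Fleischer's argument for scalar quantizers [5] to Laguerre cells.

**Theorem 3 (Log-concave densities on the line).** *Let $d=1$ and let $\rho$ be log-concave and satisfy Assumption 1. Then every barycentric state is strictly Lloyd-stable. In particular, the Wasserstein minimizer is a local saddle point and $\Lambda_N(\rho)=1$ for all $N$.*

**Proof.** Order the cells as $\mathcal V_i=[z_{i-1},z_i]$. By convexity of the square, the term of (2) at the interface $z_i$, with $\boldsymbol\psi=\mathbf 0$, is at most
$$
\rho(z_i)\big[(z_i-p_i)v_i^2+(p_{i+1}-z_i)v_{i+1}^2\big],
$$
with equality only if $v_i=v_{i+1}$. Integration by parts gives
$$
\rho(z_i)(z_i-p_i)+\rho(z_{i-1})(p_i-z_{i-1})=a_i+\int_{\mathcal V_i}(x-p_i)(\log\rho)'\rho\,dx\le a_i,
$$
because $p_i=b_i$ and $(\log\rho)'$ is nonincreasing. Hence $\mathbf v^\top\mathbf P\mathbf v\ge\rho(z_0)(p_1-z_0)v_1^2$, strictly unless all $v_i$ are equal. Thus $\mathbf P\succ0$. The Wasserstein minimizer is stationary and $F$ is concave in $\boldsymbol\phi$, which gives the last assertion. $\square$

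### 4.3 Distributed implementation

We now derive the consequences for (4).

**Theorem 4 (Gain-independent obstructions).** *Let Assumption 1 hold, and let $d\ge1$ and $K_x,K_\phi>0$ be arbitrary.*

*(a) Consider a regular solution of (4) on $[0,t_f]$ that starts from a strictly Lloyd-stable state. At every time,*
$$
\frac{\max_ia_i(t)}{\min_ia_i(t)}\ge\Lambda_N(\bar\rho(\cdot,t)).
$$
*If the target is static and $\Lambda_N>1$, then*
$$
t_f\le\frac{2N^2\Delta^2}{K_\phi\,(1-1/\Lambda_N)^2}. \tag{18}
$$

*(b) For a static target, consider a stationary state with $\mathbf H\succ0$ and $\mathbf P$ invertible. The linearization of (4) has as many positive eigenvalues as $\mathbf P$ has negative ones. The state is exponentially stable if $\mathbf P\succ0$, and unstable otherwise.*

**Proof.** (a) Since $\dot{\mathbf e}_p=-K_x\mathbf e_p$, the solution remains barycentric. By (5), the symmetric matrix $\mathbf P(t)$ is nonsingular, so by continuity it remains positive definite. This proves the first claim. As $\max_ia_i\ge1/N$, it implies
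$$
\|\mathbf e_a\|^2\ge\tfrac12\big(\max_ia_i-\min_ia_i\big)^2\ge\frac{(1-1/\Lambda_N)^2}{2N^2}.
$$
For a static target, (1) gives $\frac{d}{dt}F=K_\phi\|\mathbf e_a\|^2$. On the other hand, $\mathbf p_j\in\mathcal V_j$ implies $\phi_i-\phi_j\le\Delta^2/2$ for all $i,j$. Hence
$$
-\Delta^2/2\le-\boldsymbol\phi^\top\mathbf e_a\le F\le\mathcal W_2^2\le\Delta^2/2 .
$$
Thus $F$ can increase by at most $\Delta^2$, and (18) follows.

(b) By (5), $(\mathbf e_p,\boldsymbol\phi)$ are local $C^1$ coordinates. In them, the linearization is block triangular, with diagonal blocks $-K_x\mathbf I$ and $K_\phi\mathbf G$, where $\mathbf G:=-\mathbf L-\mathbf S\mathbf P^{-1}\mathbf S^\top$ acts on $\mathbf 1_N^\perp$.

The matrices $\mathbf H$ and $\mathbf G$ are the two Schur complements of $\nabla^2F$ in (3), so $\mathbf G$ is nonsingular. Let $n_\pm$ count positive and negative eigenvalues. Computing $n_+(\nabla^2F)$ in both ways gives $dN=n_+(\mathbf P)+n_+(\mathbf G)$. Hence $n_+(\mathbf G)=n_-(\mathbf P)$. $\square$

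**Remark 3.** Theorem 4 does not contradict the bound $\bar d/(K_\phi\lambda_\phi)$ on the mass residual in [15, Thm. 3]. That bound presupposes a solution for all times, and $\bar d$ involves the control input, so it may depend on the gains. Theorem 4 concerns the ideal law only. It makes no claim about generalized solutions beyond the breakdown, or about implementations that estimate $\dot{\mathbf b}$.

**Remark 4.** A stationary state at which $\mathbf P$ has a negative eigenvalue is also unstable for OTCC when $K_\phi/K_x$ is small. Indeed, as this ratio tends to zero, the Jacobian divided by $K_x$ tends to a block triangular matrix with diagonal blocks $-N\mathbf P$ and $\mathbf 0$.

The centralized controller of [15] does not need a saddle point. Near a stationary state it requires only that $\mathbf H$ be nonsingular. The same condition suffices if each agent differentiates its own mass as well as its own barycenter:
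$$
\dot{\mathbf p}_i=-K_x(\mathbf p_i-\mathbf b_i)+\dot{\mathbf b}_i,\qquad \dot\phi_i=K_\phi\Big(\frac1N-a_i-\tau\dot a_i\Big). \tag{19}
$$
This is the proportional-integral multiplier update known in constrained optimization, see, e.g., [17]. Like (4), it is understood with ideal derivatives.

**Theorem 5 (Tracking without a saddle point).** *Let Assumption 1 hold and fix $K_x,\tau>0$. Let $\mathbf y^\star(t)$, $t\in[0,t_f]$, be a continuous curve of stationary states along which $\mathbf H$ is nonsingular. There are $\delta,K_0,C>0$ such that, for $K_\phi\ge K_0$, solutions of (19) starting within $\delta$ of $\mathbf y^\star(0)$ exist on $[0,t_f]$ and satisfy*
$$
\mathbf e_p(t)=e^{-K_xt}\mathbf e_p(0),\qquad \|\mathbf e_a(t)\|\le e^{-t/\tau}\|\mathbf e_a(0)\|+C/K_\phi .
$$

**Proof.** Write $\mathbf y=(\mathbf p,\boldsymbol\phi)$, $\mathbf e=(\mathbf e_p,\mathbf e_a)$ and $\mathbf M:=\partial\mathbf e/\partial\mathbf y$. Along the curve, $\mathbf M=\operatorname{diag}(N\mathbf I,-\mathbf I)\nabla^2F$ is invertible. On a sufficiently thin compact tube around the curve, $\mathbf M^{-1}$ and $\partial_t\mathbf e$ are therefore bounded, and $\|\mathbf y-\mathbf y^\star(t)\|\le C'\|\mathbf e\|$. The law (19) reads
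$$
\Big(\mathbf M+\frac1{\tau K_\phi}\operatorname{diag}(\mathbf 0,\mathbf I)\Big)\dot{\mathbf y}=-\begin{bmatrix}K_x\mathbf e_p\\ \mathbf e_a/\tau\end{bmatrix}-\partial_t\mathbf e .
$$
For large $K_\phi$, this defines a continuous vector field on the tube with $\|\dot{\mathbf y}\|\le C$, uniformly in $K_\phi$. The equations $\dot{\mathbf e}_p=-K_x\mathbf e_p$ and $\tau\dot{\mathbf e}_a=-\mathbf e_a-\dot{\boldsymbol\phi}/K_\phi$ give the stated estimates while the solution stays in the tube. For small $\delta$ and large $K_0$, these estimates prevent it from leaving. $\square$

## 5 Small-swarm examples

Theorem 2 gives no explicit value of $N_0$. Bimodal targets show that saddle points can also be lost with few agents.

**Example 1.** Let $N=3$, $\Omega=[-1,1]$ and $\rho(x)=3\cosh(3x)/(2\sinh3)$. The stationary state is unique up to labels. It is the global Wasserstein minimizer, and $\mathbf H=\mathbf I_3/3$ [15, Thm. 2 and its proof].

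The middle cell is $[-z,z]$, where $\sinh3z=\frac13\sinh3$. Hence $z\ge1-\frac13\log3>0.63$ and $\rho(z)\ge\frac12$. Since $p_2=0$ and $z<p_3<1$, (2) gives
$$
P_{22}=\frac13-\frac{2\rho(z)z^2}{p_3}<\frac13-z^2<0 .
$$
Also $P_{13}=0$, and $P_{11}=P_{33}>\frac13-\rho(z)(1-z)>0$ because $\rho$ increases on $[z,1]$. So $\mathbf P$ is invertible with one negative eigenvalue. By Theorem 4(b), the global minimizer is unstable under TVOT-G for all gains.

In the planar experiment of [15], eight agents follow a Gaussian that splits into two modes. When the modes are equal and narrow, an odd number of agents meets an obstruction.

**Proposition 1 (Odd swarms).** *Let $d\ge1$, let $N\ge3$ be odd, and let $\mathbf c_1\ne\mathbf c_2$ lie in $\Omega^\circ$. Let $\rho_\sigma$ be proportional on $\Omega$ to $\sum_{k=1}^2\exp(-\|\mathbf x-\mathbf c_k\|^2/(2\sigma^2))$. Then*
$$
\liminf_{\sigma\to0}\Lambda_N(\rho_\sigma)\ge\frac{N+1}{N-1}.
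$$

**Proof.** Take Lloyd-stable states with $\sigma\to0$. Along a subsequence, the positions converge, and the mass that cell $i$ receives from mode $k$ tends to a limit $a_{ik}$, with $\sum_ia_{ik}=\frac12$.

Suppose that $\lim\mathbf p_i\ne\mathbf c_k$. Fix $s>0$ and let $B:=B(\mathbf c_k,s\sigma)$. On $B$, both $\|\mathbf r_i\|$ and $\sigma^d\rho_\sigma$ are bounded away from zero. As $\ell_{ij}\le\Delta$, (6) shows that $\partial\mathcal V_i\cap B$ has area $O(\sigma^d)=o(\sigma^{d-1})$. The relative isoperimetric inequality in a ball then gives
$$
\min\{|B\cap\mathcal V_i|,\,|B\setminus\mathcal V_i|\}=o(\sigma^d).
$$
Letting $s\to\infty$, we conclude that $a_{ik}\in\{0,\frac12\}$.

If some $a_{ik}$ equals $\frac12$, the limiting mass ratio is at least $N-1\ge(N+1)/(N-1)$. If some cell has zero limiting mass, the ratio is infinite. Otherwise, each cell draws its limiting mass from exactly one mode. One mode is then shared by at most $(N-1)/2$ cells and the other by at least $(N+1)/2$, which gives the bound. $\square$

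For instance, let an odd swarm on an interval start at the optimum for a single Gaussian, which then splits into two equal modes that come to rest. The initial state is strictly Lloyd-stable by Theorem 3, and a regular solution keeps this property. If the modes are narrow enough, Proposition 1 and Theorem 4(a) show that no choice of gains gives a regular solution of (4) for all times.

## 6 Conclusions

This paper examined whether the min-max problem of OT coverage control has a saddle point. Log-concavity guarantees one on the line. In two and three dimensions, large swarms covering a sufficiently concentrated smooth density have none, and all their Lloyd-stable states are exponentially unbalanced. Ideal barycentric feedforward preserves strict Lloyd stability, so raising the dual gain cannot remove this imbalance. Differentiating the cell masses restores local high-gain tracking.

Explicit values of $\beta_0$ and $N_0$, the best constant in the exponent, the case $d\ge4$, and the behavior of (4) and (19) with numerical differentiators remain open.
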